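# Exact Approximation Thresholds for Two-Stage Metric Facility Location with a Size-Independent Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees for the sample-average approximation (SAA) method use a sample that grows with the number of first-stage actions. We determine what can be achieved without this growth for two-stage uncapacitated metric facility location, when second-stage prices are at most $\lambda$ times first-stage prices. With $O(\lambda\epsilon^{-3}\ln(2/\delta))$ samples, every exact SAA minimizer is within a factor $3-4/(\lambda+2)+\epsilon$ of optimal with probability $1-\delta$. Tripling the sampled recourse cost and validating the result improves the factor to $3-4/(\lambda+1)+\epsilon$. Both statements assume exact optimization. For every $\lambda>1$ and any size-independent number of samples, the first constant is tight for SAA and the second is optimal among all algorithms. We also give a polynomial-time algorithm that uses $O(\lambda\ln(2/\delta))$ samples and, with probability $1-\delta$ over the sample, has expected cost at most $3.1$ times the optimum.

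**Keywords:** stochastic optimization • sample-average approximation • sample complexity • facility location

## 1. Introduction

A planner in a two-stage stochastic program buys resources before demand is known and completes the solution later at inflated prices. When demand can only be sampled, the usual approach is to optimize against the sampled scenarios. The number of samples then determines both the data requirement and the size of the problem to be solved.

Charikar et al. (2005) and Baveja et al. (2023) bound this number in terms of the accuracy, the inflation factor $\lambda$, and $\ln|X|$, where $X$ is the set of first-stage actions. For facility location, the opening example of Baveja et al. (2023), $\ln|X|$ is proportional to the number of candidate sites. That paper closes by conjecturing a bound in which $|X|$ does not appear.

This suggests fixing the sample size and asking about the quality. *If the number of samples may depend on $\lambda$ but not on the network, how good is the SAA solution, and can another method do better?* We answer both parts exactly for metric facility location.

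### 1.1. Two-Stage Facility Location

We are given a finite metric space with distance $d$, and in it a set $\mathcal F$ of $m$ facilities with first-stage prices $c_i>0$. A scenario $\omega$ specifies a possibly empty set of clients $j$, their demands $w_j>0$, and second-stage prices $c_i^\omega\in[0,\lambda c_i]$, where $\lambda\ge1$. These data may be correlated arbitrarily. Clients of different samples are regarded as distinct.

Let $X=2^{\mathcal F}$ and $c(x)=\sum_{i\in x}c_i$. Let $d(j,x)=\min_{i\in x}d(i,j)$, with $d(j,\emptyset)=\infty$. The objective is
$$f(x)=c(x)+\mathsf E[q(x,\omega)],\qquad q(x,\omega)=\min_{x'\subseteq\mathcal F}\Big\{\sum_{i\in x'}c_i^\omega+\sum_{j}w_j\,d(j,x\cup x')\Big\}.$$
Fix a minimizer $x^*$ of $f$, and assume that $Z^*=f(x^*)$ is positive and finite. An action $x$ is *$\alpha$-approximate* if $f(x)\le\alpha Z^*$. Any facility can be bought late, so
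$$0\le q(\emptyset,\omega)-q(x,\omega)\le\lambda c(x).\tag{1}$$
In particular, the empty action is $\lambda$-approximate. Given independent samples $\omega_1,\dots,\omega_N$, SAA minimizes
$$\hat f(x)=c(x)+\hat q(x),\qquad \hat q(x)=\frac1N\sum_{t=1}^Nq(x,\omega_t).$$

## 2. Related Work and an Example of the Improvement

When the sample may grow polynomially with the instance, Shmoys and Swamy (2006) and Byrka and Srinivasan (2018) give polynomial-time constant-factor algorithms for this problem. The latter obtain a factor of $2.4957+\epsilon$ in the black-box model.

The closest work with a size-independent sample is the boosted sampling method of Gupta et al. (2004). When all prices inflate by the same factor $\lambda$, it draws about $\lambda$ samples and has expected ratio $8.45$. We know of no better earlier ratio in this regime. With a constant factor more samples, we obtain $3.1$ in polynomial time. We also show that no ratio below $3$ is possible for all $\lambda$.

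SAA bounds without metric entropy are known for certain convex programs (Liu and Tong 2024), although SAA can be suboptimal even in the convex case (Feldman 2016). Cheng et al. (2026) give tight additive-error bounds for general Lipschitz objectives with integer variables. For metric $k$-median, a sample independent of the number of points gives a constant factor plus an additive error (Ben-David 2007, Czumaj and Sohler 2007). There, a sample is one point and the number of centers is fixed. Here, a sample is an entire instance, arbitrarily many facilities may be opened, and the error is multiplicative.

As an example, let $\lambda=2$. With any fixed number of samples, the worst-case ratio of SAA is at least $2$, which is what buying nothing guarantees. The best achievable ratio is $5/3$.

## 3. Main Results

By (1), the following general result applies to our problem.

**Theorem 1** (Baveja et al. 2023). *With $O(\ln(|X|/\delta)\max\{\lambda^2/\epsilon^2,\lambda/\epsilon^3\})$ samples, any exact minimizer of $\hat f$ is $(1+\epsilon)$-approximate with probability at least $1-\delta$.*

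For $\epsilon,\delta\in(0,1)$, put $N_0=\lceil K\lambda\epsilon^{-3}\ln(2/\delta)\rceil$, where $K$ is a sufficiently large absolute constant. Define
$$\alpha_{\rm SAA}(\lambda)=3-\frac4{\lambda+2},\qquad \alpha^*(\lambda)=3-\frac4{\lambda+1}.$$

**Theorem 2.** *If $N\ge N_0$, then with probability at least $1-\delta$ every exact minimizer of $\hat f$ is $(\alpha_{\rm SAA}(\lambda)+\epsilon)$-approximate.*

The following rule, which we call *tripled SAA*, does better.

1. Draw $N$ samples and find an exact minimizer $\tilde x$ of $c(x)+3\hat q(x)$.
2. Average $q(\emptyset,\omega)-q(\tilde x,\omega)$ over $N$ fresh samples. Return $\tilde x$ if this average is at least $c(\tilde x)$, and return $\emptyset$ otherwise.

**Theorem 3.** *If $N\ge N_0$, then tripled SAA returns an $(\alpha^*(\lambda)+\epsilon)$-approximate action with probability at least $1-\delta$.*

Neither constant can be improved. In the next theorem, an algorithm knows the metric and the prices, may be randomized, and has unlimited computing power.

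**Theorem 4.** *Let $\lambda>1$ and $\epsilon\in(0,1)$.*

*(a) For every $N$ and every rule for choosing a minimizer of $\hat f$, there is an instance on which the chosen action is $(\alpha_{\rm SAA}(\lambda)-\epsilon)$-approximate with probability at most $1/4$.*

*(b) Let $p=\lceil256/\epsilon^2\rceil$ and $m=p^n$ for an integer $n\ge1$. For every algorithm that draws at most $(\epsilon^2/256)\,\lambda\log_pm$ samples, there is an instance with $m$ facilities on which its output is $(\alpha^*(\lambda)-\epsilon)$-approximate with probability at most $1/4$.*

*These instances have $c_i=1$, $c_i^\omega=\lambda$, and at most one client, of unit demand, per scenario.*

Theorems 2 and 3, like Theorem 1, assume exact optimization in both stages. Our last result does not.

**Theorem 5.** *There is a randomized algorithm that draws $O(\lambda\ln(2/\delta))$ samples and computes both stages in time polynomial in the input size, $\lambda$, and $\ln(2/\delta)$. With probability at least $1-\delta$ over the samples, its expected total cost is at most $3.1Z^*$. The expectation is over its own random choices and the realized scenario.*

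### 3.1. Comparison with the General Model

Read literally, the conjecture of Baveja et al. (2023) asks for ratio $1+\epsilon$ from $O(\lambda\epsilon^{-2}\log(1/\delta))$ samples. Theorem 4 shows that some dependence on $|X|$ must be added, even for metric facility location. On the other hand, our upper bounds do not follow from (1) alone. Without the triangle inequality, a size-independent sample cannot beat the trivial ratio $\lambda$ (Remark 3).

## 4. Preliminaries and Main Techniques

We use a standard Chernoff bound, proved in the appendix.

**Lemma 1.** *Let $\bar Y$ be the average of $N$ i.i.d. variables in $[0,B]$ with mean $\mu$, and let $0<\epsilon\le1$. For each choice of sign, with probability at least $1-\delta$,*
$$\pm(\bar Y-\mu)\le\epsilon\mu+\frac{B\ln(1/\delta)}{\epsilon N}.$$

**Cost shares.** In a scenario with at least one client, let $\rho_i\ge0$ be the least solution of $\sum_jw_j(\rho_i-d(i,j))^+=c_i^\omega$, and put
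$$\beta_j=\min_{i\in\mathcal F}\max\{\rho_i,d(i,j)\}.$$
These are the radii of Mettu and Plaxton (2003) and the cost shares of Pál and Tardos (2003). Define
$$L(x,\omega)=\sum_jw_j\min\{d(j,x),\beta_j\},\qquad U(x,\omega)=\sum_jw_j\min\{d(j,x),3\beta_j\}.$$
Extend $c$ linearly to vectors $y\in[0,1]^{\mathcal F}$, and extend $L$ by
$$L(y,\omega)=\sum_jw_j\int_0^{\beta_j}(1-u_j(s))\,ds,\qquad u_j(s)=\min\Big\{1,\sum_{i:\,d(i,j)\le s}y_i\Big\}.$$
The next lemma adapts the analysis in those two papers to the case where some facilities are already open.

**Lemma 2.** *In every scenario, the following hold.*

1. *$\sum_jw_j(\beta_j-d(i,j))^+\le c_i^\omega\le\lambda c_i$ for all $i$.*
2. *$0\le L(\emptyset,\omega)-L(y,\omega)\le\lambda c(y)$ for all $y$.*
3. *$L(x,\omega)\le q(x,\omega)\le U(x,\omega)\le3q(\emptyset,\omega)$ for all $x$. A recourse action of cost at most $U(x,\omega)$ can be found in polynomial time.*

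**High and low scenarios.** For the upper bounds, assume
$$\epsilon\le1/12,\qquad\delta\le1/2,\qquad N\ge36\lambda\epsilon^{-3}\ln(2/\delta).$$
Following Charikar et al. (2005) and Baveja et al. (2023), let $M=\lambda Z^*/\epsilon$. A scenario is *high* if $q(\emptyset,\omega)\ge M$, and *low* otherwise. For $B\le3M$, the last term in Lemma 1 is at most $\epsilon Z^*$.

For $g\in\{q,L,U\}$, let $\hat g(x)$ be the sample average of $g(x,\omega)$. Let $g_l(x)$ and $\hat g_l(x)$ be the expectation and the sample average of $g(x,\omega)\mathbf 1[\omega\text{ is low}]$. Define $g_h$ and $\hat g_h$ in the same way for high scenarios.

A high scenario has $q(x^*,\omega)\ge(\lambda/\epsilon)(Z^*-\epsilon c(x^*))$ by (1), whereas $\mathsf E[q(x^*,\omega)]=Z^*-c(x^*)$. Markov's inequality and (1) therefore give
$$\Pr[\omega\text{ is high}]\le\epsilon/\lambda,\qquad q_h(x)\le q_h(\emptyset)\le q_h(x^*)+\epsilon Z^*\quad\text{for all }x.\tag{2}$$

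The upper bounds rest on three claims. They are proved in Section 6, together with Lemma 2.

**Claim 1.** With probability at least $1-3\delta$, both of the following hold.

(a) $q_l(\emptyset)\le\hat q_l(\emptyset)+2\epsilon\lambda Z^*$.

(b) Let $\kappa\in\{1,3\}$ and $g\in\{q,L\}$. Every minimizer $x$ of $c+\kappa\hat g$, taken over $X$ if $g=q$ and over $[0,1]^{\mathcal F}$ if $g=L$, satisfies
$$c(x)+\kappa\hat g_l(x)\le c(x^*)+\kappa q_l(x^*)+48\epsilon Z^*\le7Z^*.$$

Let $J$ be the set of clients in the low samples. Call a vector $(a_j)_{j\in J}$ *admissible* if $0\le a_j\le\beta_j$ for all $j$ and
$$\frac1N\sum_{j\in J}w_j(a_j-d(i,j))^+\le\epsilon c_i\qquad\text{for all }i\in\mathcal F.\tag{3}$$
Define
$$\psi_j(a_j,s)=3a_j+\min\{(s-a_j)^+,\,3(\beta_j-a_j)\},\qquad\Psi(a,x)=\frac1N\sum_{j\in J}w_j\,\psi_j(a_j,d(j,x)).$$

**Claim 2.** With probability at least $1-4\delta$, for every distribution $\nu$ on $X$ there is an admissible $a$ such that
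$$\mathsf E_{x\sim\nu}[U_l(x)]\le(1+4\epsilon)\,\mathsf E_{x\sim\nu}[\Psi(a,x)]+3\epsilon Z^*.$$

**Claim 3.** Let $\gamma=3.091$. Given the samples and $y\in[0,1]^{\mathcal F}$, one can draw a random $x\in X$ in polynomial time such that $\mathsf E[c(x)]\le\gamma c(y)$ and, for every admissible $a$,
$$\mathsf E[\Psi(a,x)]\le\gamma\big(\hat L_l(y)+\epsilon c(y)\big).$$

**Remark 1** (A Uniform Bound). We have $\psi_j(a_j,s)\le3\min\{s,\beta_j\}+3(a_j-s)^+$. By (3) and Lemma 2, it follows that $\Psi(a,x)\le3\hat q_l(x)+3\epsilon c(x)$. Applied to point masses, Claim 2 thus yields
$$q_l(x)\le3\hat q_l(x)+12\epsilon\big(c(x)+\hat q_l(x)+Z^*\big)\qquad\text{for all }x\in X.\tag{4}$$
Up to the error term, a size-independent sample underestimates the low recourse cost of none of the $2^m$ actions by more than a factor of three.

**Remark 2** (The Idea Behind Claim 2). We add a second, fictitious sample and solve the problem on both samples together, with first-stage prices multiplied by $\epsilon$. The facilities bought are called *anchors*. Because they are so cheap, no action of moderate cost is much closer to the clients than the anchors are. Routing a client through its anchor therefore costs a factor of about three. After this rerouting, an action affects the clients of an anchor only through one number, its distance from that anchor, and the dependence is monotone. This replaces the union bound over $X$.

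## 5. Proofs of Theorems 2–5

### 5.1. The Upper Bounds

We prove Theorems 2 and 3 with error $O(\epsilon)$ and failure probability $O(\delta)$. The hidden constants are absolute, so rescaling $\epsilon$ and $\delta$ gives the stated results. Throughout this subsection, assume that the events of Claims 1 and 2 occur.

**Proof of Theorem 2.** Let $\bar x$ minimize $\hat f$. By (4) and Claim 1(b),
$$q_l(\bar x)\le3\hat q_l(\bar x)+O(\epsilon)Z^*.$$
By (1) and Claim 1(a),
$$q_l(\bar x)\le q_l(\emptyset)\le\lambda c(\bar x)+\hat q_l(\bar x)+2\epsilon\lambda Z^*.$$
Average these inequalities with weights $\lambda/(\lambda+2)$ and $2/(\lambda+2)$, and add $c(\bar x)$. Using Claim 1(b) again,
$$\begin{aligned}c(\bar x)+q_l(\bar x)&\le\frac{3\lambda+2}{\lambda+2}\big(c(\bar x)+\hat q_l(\bar x)\big)+O(\epsilon)Z^*\\&\le\alpha_{\rm SAA}(\lambda)\big(c(x^*)+q_l(x^*)\big)+O(\epsilon)Z^*.\end{aligned}$$
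Adding the bound on $q_h(\bar x)$ from (2) finishes the proof. □

**Proof of Theorem 3.** Write $c^*=c(x^*)$ and $q^*=Z^*-c^*$. By (4), (2), and Claim 1(b) with $\kappa=3$,
$$f(\tilde x)\le c(\tilde x)+3\hat q_l(\tilde x)+q_h(x^*)+O(\epsilon)Z^*\le c^*+3q^*+O(\epsilon)Z^*.$$
Also $f(\emptyset)\le\lambda c^*+q^*$ by (1). Averaging with weights $(\lambda-1)/(\lambda+1)$ and $2/(\lambda+1)$ gives
$$\min\{f(\tilde x),f(\emptyset)\}\le\frac{3\lambda-1}{\lambda+1}Z^*+O(\epsilon)Z^*=(\alpha^*(\lambda)+O(\epsilon))Z^*.$$

Step 2 computes an average $\bar Y$ of variables in $[0,\lambda c(\tilde x)]$ with mean $\mu=c(\tilde x)+f(\emptyset)-f(\tilde x)$. By Lemma 1, $|\bar Y-\mu|\le\epsilon\mu+\epsilon c(\tilde x)$ with probability at least $1-2\delta$. In that case, $\bar Y\ge c(\tilde x)$ implies $\mu\ge(1-2\epsilon)c(\tilde x)$, and $\bar Y<c(\tilde x)$ implies $\mu\le(1+3\epsilon)c(\tilde x)$. The returned action therefore costs at most $3\epsilon c(\tilde x)\le21\epsilon Z^*$ more than the better of the two. □

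**Proof of Theorem 5.** Find $y\in[0,1]^{\mathcal F}$ minimizing $c(y)+\hat L(y)$. This is a linear program, because the integral for client $j$ equals
$$\min\Big\{\beta_j-\sum_i\phi_{ij}\big(\beta_j-d(i,j)\big):\ 0\le\phi_{ij}\le y_i,\ \sum_i\phi_{ij}\le1\Big\}.$$
In the first stage, buy the random set $x$ of Claim 3. In the second stage, use the recourse action of Lemma 2.

By Lemma 2 and (2), $U_h(x)\le3q_h(x^*)+3\epsilon Z^*$. Apply Claim 2 to the distribution of $x$, followed by Claim 3 and by Claim 1(b) with $g=L$ and $\kappa=1$. The expected total cost is at most
$$\mathsf E[c(x)+U_l(x)+U_h(x)]\le\gamma\big(c(y)+\hat L_l(y)\big)+3q_h(x^*)+O(\epsilon)Z^*\le(\gamma+O(\epsilon))Z^*.$$
A sufficiently small absolute constant $\epsilon$ makes this at most $3.1Z^*$. □

### 5.2. The Lower Bounds

**Proof of Theorem 4.** We hide one good facility in a metric whose client–facility distances have ratio $1:3$, as in the reduction of Guha and Khuller (1999). Take parameters $1<\mu\le\lambda$ and $0<v\le\mu/2$. Put $\theta=\mu/\lambda$ and $\Delta=v/\theta$.

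The facilities are the strings $i\in[p]^n$, with $c_i=1$ and $c_i^\omega=\lambda$. The client sites are the pairs $(k,b)\in[n]\times[p]$. Facility $i$ is at distance $\Delta$ from $(k,b)$ if $i_k=b$, and at distance $3\Delta$ otherwise. Distinct facilities are at distance $2\Delta$, as are distinct sites. This is a metric.

A hidden string $z\in[p]^n$ determines the distribution. With probability $1-\theta$ there is no client. Otherwise there is one unit client at $(k,z_k)$, where $k$ is uniform in $[n]$.

Let $\operatorname{cov}(x)$ be the fraction of coordinates $k$ such that $i_k=z_k$ for some $i\in x$. Since $3\Delta\le\lambda+\Delta$, a late purchase does not help when $x\neq\emptyset$. Hence
$$f(\emptyset)=\mu+v,\qquad f(x)=|x|+3v-2v\operatorname{cov}(x)\ \ (x\ne\emptyset),\qquad Z^*\le f(\{z\})=1+v.\tag{5}$$

Choose $z$ uniformly at random. Let $x$ be the output of an algorithm that uses at most $N$ samples, and put $\xi=\operatorname{cov}(x)\mathbf 1[|x|\le\mu]$. The samples reveal at most $\theta N$ coordinates of $z$ in expectation. Given the samples and the algorithm's random choices, the other coordinates are uniform. Thus
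$$\mathsf E[\xi]\le\theta N/n+\mu/p.\tag{6}$$

(a) Take $\mu=\lambda$ and $v=\lambda/2$, so that $\theta=1$. We have $\hat f(\{z\})=1+v$, $\hat f(\emptyset)=\lambda+v$, and $\hat f(x)\ge|x|+v$. Every minimizer of $\hat f$ is therefore a singleton, and (5) gives
$$\frac{f(x)}{Z^*}\ge\frac{1+3v}{1+v}-2\xi=\alpha_{\rm SAA}(\lambda)-2\xi.$$
Choose $n$ and $p$ so large that the bound in (6) is at most $\epsilon/8$. Then $\Pr[\xi\ge\epsilon/2]\le1/4$.

(b) Take $\mu=\min\{\lambda,8/\epsilon\}$ and $v=(\mu-1)/2$. If $x=\emptyset$ or $|x|>\mu$, then $f(x)\ge1+3v$ by (5). So in all cases
$$\frac{f(x)}{Z^*}\ge\frac{1+3v}{1+v}-2\xi=\alpha^*(\mu)-2\xi\ge\alpha^*(\lambda)-\frac\epsilon2-2\xi.$$
For the stated $N$ and $p$, each term in (6) is at most $\epsilon/32$. Hence $\Pr[\xi\ge\epsilon/4]\le1/4$.

In both parts the probability bound holds on average over $z$, and so it holds for some fixed $z$. □

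**Remark 3.** Drop the triangle inequality, replace $3\Delta$ by $\lambda+\Delta$, and take $\mu=\lambda$. Then $f(x)\ge\lambda(1-\xi)$ for every $x$, and still $Z^*\le1+v$. Letting $v\to0$ and $n,p\to\infty$ in (6) rules out every ratio below $\lambda$ for any fixed $N$.

## 6. Proofs of Claims 1, 2, and 3

### 6.1. Auxiliary Lemmas

**Proof of Lemma 2.** A scenario without clients is trivial, so assume there is at least one.

1. The definition of $\beta_j$ gives $(\beta_j-d(i,j))^+\le(\rho_i-d(i,j))^+$. Multiply by $w_j$ and sum.

2. The difference equals $\sum_jw_j\int_0^{\beta_j}u_j(s)\,ds$. This is at most $\sum_iy_i\sum_jw_j(\beta_j-d(i,j))^+$, so part 1 applies.

3. Fix an optimal recourse action $x'$. A client served by $x$ contributes at most its connection cost to $L$. By part 1, the clients served by $i\in x'$ contribute at most their connection cost plus $c_i^\omega$. Thus $L\le q$, and consequently $U(x,\omega)\le3L(\emptyset,\omega)\le3q(\emptyset,\omega)$.

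To prove $q\le U$, start with $O=x$ and scan the facilities in nondecreasing order of $\rho_i$. Add $i$ to $O$ whenever $d(i,O)>2\rho_i$. Once the facility attaining the minimum in $\beta_j$ has been scanned, we have $d(j,O)\le3\beta_j$. If $x'$ is the set of added facilities, the final cost is
$$\sum_jw_j\Big[d(j,O)+\sum_{i\in x'}(\rho_i-d(i,j))^+\Big].$$
It suffices to bound each bracket by $\min\{d(j,x),3\beta_j\}$.

The open balls of radius $\rho_i$ around the facilities $i\in x'$ are disjoint. If $j$ lies in none of them, the bound is immediate. If $j$ lies in the ball of $i$, the bracket is at most $\rho_i$. Just before $i$ was added, we had
$$d(j,O)\ge d(i,O)-d(i,j)>\rho_i.$$
Hence $\rho_i<d(j,x)$. If the facility attaining $\beta_j$ had already been scanned, the same inequality gives $\rho_i<3\beta_j$. Otherwise its radius is at least $\rho_i$, and so $\rho_i\le\beta_j$. □

The next lemma bounds an offset Rademacher process, in the sense of Liang et al. (2015), over a monotone family.

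**Lemma 3.** *Let $H_1,\dots,H_N$ be nondecreasing functions from a finite totally ordered set to $[0,B]$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Then*
$$W=\max_D\Big(\sum_{t=1}^N(\sigma_t-\epsilon)H_t(D)\Big)^+\quad\text{satisfies}\quad\mathsf E[e^{\epsilon W/B}]\le2.$$

**Proof of Lemma 3.** For $s\in[0,B]$, the sets $\{t:H_t(D)>s\}$ grow with $D$, so they are prefixes of a single ordering of $[N]$. Let $W_s\ge0$ be the largest prefix sum of the numbers $\sigma_t-\epsilon$ in that ordering.

We have $\mathsf E[e^{2\epsilon(\sigma_t-\epsilon)}]=e^{-2\epsilon^2}\cosh(2\epsilon)\le1$. The maximal inequality for nonnegative supermartingales gives $\Pr[W_s\ge b]\le e^{-2\epsilon b}$ for $b\ge0$, and hence $\mathsf E[e^{\epsilon W_s}]\le2$. Since $H_t(D)=\int_0^B\mathbf 1[H_t(D)>s]\,ds$, we have $W\le\int_0^BW_s\,ds$. Jensen's inequality completes the proof. □

### 6.2. Proof of Claim 1

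Apply Lemma 1 to $\hat q_l(\emptyset)$, to $\hat q_l(x^*)$, and to the fraction of high samples. Their means are at most $\lambda Z^*$, $Z^*$, and $\epsilon/\lambda$, respectively. With probability at least $1-3\delta$, part (a) holds, $\hat q_l(x^*)\le q_l(x^*)+2\epsilon Z^*$, and the fraction of high samples is at most $2\epsilon/\lambda$.

By (1) or Lemma 2, we then have $\hat g_h(x)\ge\hat g_h(\emptyset)-2\epsilon c(x)\ge\hat g_h(x^*)-2\epsilon c(x)$. Also $\hat g_l(x^*)\le\hat q_l(x^*)$. Comparing the minimizer $x$ with $x^*$ gives
$$(1-6\epsilon)c(x)+\kappa\hat g_l(x)\le c(x^*)+\kappa q_l(x^*)+6\epsilon Z^*\le3.5Z^*.$$
Thus $c(x)\le7Z^*$. Adding $6\epsilon c(x)\le42\epsilon Z^*$ gives part (b). □

### 6.3. Proof of Claim 2

We use the two-sample method of Vapnik and Chervonenkis (1971). Draw further samples $\omega_{N+1},\dots,\omega_{2N}$, and replace every high scenario by a scenario without clients. Let $\hat U'(x)=\frac1N\sum_{t>N}U(x,\omega_t)$, which has mean $U_l(x)$.

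*Step 1: Anchors.* Let $A\subseteq\mathcal F$ minimize
$$\epsilon c(A)+\frac1N\sum_{t=1}^{2N}L(A,\omega_t),$$
with ties broken by a fixed order on $X$. The set $A$ does not depend on the order of the samples.

By Lemma 1, the average of $q(x^*,\omega_t)$ over the $2N$ samples is at most $2Z^*$ with probability at least $1-\delta$. Comparing $A$ with $x^*$ and using $L\le q$ then gives
$$c(A)\le5Z^*/\epsilon.\tag{7}$$

For each client, put $a_j=\min\{d(j,A),\beta_j\}$. Adding a facility $i$ to $A$ lowers the term of client $j$ by $w_j(a_j-d(i,j))^+$. Since $A$ is a minimizer, (3) holds. The restriction of $a$ to $J$ is therefore admissible.

*Step 2: Rerouting.* If $d(j,A)<\beta_j$, let the anchor of $j$ be its nearest facility $i\in A$, with ties broken by a fixed order, and set
$$\chi_j(x)=\psi_j\big(a_j,\,d(i,x)-a_j\big)=\min\big\{\max\{3a_j,\,a_j+d(i,x)\},\,3\beta_j\big\}.$$
For every other client, set $\chi_j(x)=3a_j=3\beta_j$. An anchored client satisfies $d(i,x)-a_j\le d(j,x)\le a_j+d(i,x)$. So in both cases
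$$\min\{d(j,x),3\beta_j\}\le\chi_j(x)\le\psi_j(a_j,d(j,x)).\tag{8}$$
Summing over the clients of a sampled scenario $\omega$, define
$$G(x,\omega)=\sum_jw_j\chi_j(x)=3L(A,\omega)+\sum_{i\in A}H_i(d(i,x),\omega),\tag{9}$$
where
$$H_i(D,\omega)=\sum_{j\text{ anchored at }i}w_j\min\{(D-2a_j)^+,\,3(\beta_j-a_j)\}.$$
Each $H_i$ is nondecreasing in $D$, and its values lie in $[0,3\lambda c_i]$ by part 1 of Lemma 2. The term $3L(A,\omega)$ is constant in $D$ and lies in $[0,3M]$.

*Step 3: Random exchanges.* Condition on the $2N$ samples and suppose that (7) holds. Draw independent uniform signs $\sigma_t$, and exchange $\omega_t$ with $\omega_{N+t}$ when $\sigma_t=1$. This changes neither $A$ nor the joint law of the samples. After the exchanges, the quantity
$$(1-\epsilon)\sum_{t>N}G(x,\omega_t)-(1+\epsilon)\sum_{t\le N}G(x,\omega_t)$$
equals, in the original labels,
$$\sum_{t\le N}(\sigma_t-\epsilon)G(x,\omega_t)+\sum_{t\le N}(-\sigma_t-\epsilon)G(x,\omega_{N+t}).$$
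By (9), its maximum over $x$ is at most $\sum_kW_k$, a sum of $2(|A|+1)$ variables of the form in Lemma 3. Their range parameters $B_k$ sum to
$$B=6M+6\lambda c(A)\le36\lambda Z^*/\epsilon.$$
The $W_k$ are dependent, but convexity gives
$$\mathsf E\Big[e^{\epsilon\sum_kW_k/B}\Big]\le\sum_k\frac{B_k}B\,\mathsf E\big[e^{\epsilon W_k/B_k}\big]\le2.$$
With probability at least $1-\delta$, then, $\sum_kW_k\le B\ln(2/\delta)/\epsilon\le\epsilon NZ^*$.

Combine this with (7) and (8). With probability at least $1-2\delta$, there is an admissible $a$ such that
$$(1-\epsilon)\hat U'(x)\le(1+\epsilon)\Psi(a,x)+\epsilon Z^*\qquad\text{for all }x\in X.\tag{10}$$

*Step 4: Removing the second sample.* Fix first samples $\omega_1,\dots,\omega_N$ for which the conclusion of the claim fails, and let $\nu$ witness the failure. The variables $\mathsf E_{x\sim\nu}[U(x,\omega_t)]$, $t>N$, are i.i.d. in $[0,3M]$. By Lemma 1, with probability at least $1/2$,
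$$\mathsf E_\nu[\hat U'(x)]\ge(1-\epsilon)\mathsf E_\nu[U_l(x)]-\epsilon Z^*.$$
If (10) also held for some admissible $a$, we would obtain
$$\mathsf E_\nu[U_l(x)]\le\frac{(1+\epsilon)\mathsf E_\nu[\Psi(a,x)]+2\epsilon Z^*}{(1-\epsilon)^2}\le(1+4\epsilon)\mathsf E_\nu[\Psi(a,x)]+3\epsilon Z^*,$$
contrary to the choice of $\nu$. The claim therefore fails with probability at most twice that of (10), and so at most $4\delta$. □

### 6.4. Proof of Claim 3

We use the clustered rounding of Chudak and Shmoys (2003), with scaled openings as in Byrka and Aardal (2010). Give facility $i$ mass $\gamma y_i$. For each sampled client $j$, let $r_j$ be the least radius at which the facilities around $j$ have total mass at least one, with $r_j=\infty$ if there is none.

Scan the clients with finite $r_j$ in nondecreasing order of $r_j$. Select $j$ if the set of facilities within distance $r_j$ of it is disjoint from the corresponding sets of the clients already selected. From each selected set, remove exactly one unit of mass and open one facility, chosen according to the removed mass. Then open each facility with probability equal to its remaining mass, capped at one. Make all these choices independently, and let $x$ be the set opened.

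Clearly $\mathsf E[c(x)]\le\gamma c(y)$. The selection rule guarantees $d(j,x)\le3r_j$. By independence and $1-t\le e^{-t}$, a set of facilities with total mass $t$ contains no opened facility with probability at most $e^{-t}$.

Fix a client and drop the subscript $j$. Let $P(s)=\Pr[d(j,x)>s]$ and $\tau=e^{-\gamma}$, and note that $3+2\tau\le\gamma$. We have $P(s)\le e^{-\gamma u(s)}$, and $\gamma u(s)<1$ for $s<r$. Convexity of the exponential gives
$$P(s)\le\begin{cases}1-\frac32u(s),&s<r,\\ 1-u(s)+\tau,&r\le s<3r,\\ 0,&s\ge3r.\end{cases}\tag{11}$$

Put $I=\int_a^\beta(1-u(s))\,ds$ and $b=a+3(\beta-a)$. Then
$$\mathsf E[\psi(a,d(j,x))]=3a+\int_a^bP(s)\,ds.$$

If $r>\beta$, then $\int_a^bP\le3\int_a^\beta P\le3I$, because $P$ is nonincreasing.

If $r\le\beta$, put $S=\int_a^{\max\{a,r\}}u(s)\,ds$, so that $r\le a+I+S$. Since $1-u$ is nonincreasing and $2\tau\le1/2$, (11) yields
$$\int_a^bP\le\int_a^b(1-u)+2\tau r-\frac S2\le3I+2\tau(a+I).$$

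In both cases,
$$\mathsf E[\psi(a,d(j,x))]\le\gamma(a+I)=\gamma\Big(\int_0^\beta(1-u(s))\,ds+\int_0^au(s)\,ds\Big).$$
Finally, $\int_0^au(s)\,ds\le\sum_iy_i(a-d(i,j))^+$. Multiplying by $w_j/N$, summing over $J$, and applying (3) proves the claim. □

## 7. Conclusion

For two-stage metric facility location with inflation factor $\lambda>1$, the approximation threshold for a size-independent sample is $3-4/(\lambda+1)$. The threshold for SAA is $3-4/(\lambda+2)$, so using SAA costs exactly as much as raising the inflation factor by one.

We leave three questions open. Can the $\epsilon^{-3}$ in our sample size be reduced to $\epsilon^{-2}$? Can the polynomial-time ratio be brought from $3.1$ down to $3$? What are the corresponding thresholds for stochastic Steiner tree and Steiner forest?

## Appendix. Remaining Proof

**Proof of Lemma 1.** Let $Y$ be one of the variables. From $e^t\le1+t+t^2$ for $|t|\le1$ and $Y^2\le BY$, we get $\mathsf E[e^{\pm\epsilon Y/B}]\le e^{(\pm\epsilon+\epsilon^2)\mu/B}$. By independence,
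$$\mathsf E\Big[\exp\Big(\frac{\epsilon N}{B}\big(\pm(\bar Y-\mu)-\epsilon\mu\big)\Big)\Big]\le1.$$
Markov's inequality gives the result. □
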